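# Locally Private $k$-Means in a Metric Chosen Afterwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-round local model of differential privacy (DP), users report once and leave. We ask whether their reports can be clustered in a metric that the analyst picks only later. If the analyst may reweight the data by bounded factors and erase any $m$ directions, then the optimal additive error for $k$-means grows as $n^{\max\{1/2,\,1-2/m\}}$, up to a factor $\log^2 n$ when $m=4$. Thus four directions can be erased at essentially the usual $\sqrt n$ error, and five cannot. Our algorithm runs in polynomial time and nearly attains the non-private approximation ratio. If the analyst may instead drop or reweight any set of coordinates, then in polynomial dimension $\exp(\tilde\Theta(\sqrt k))$ users are necessary and sufficient for a ratio between 1 and 2 and inverse-polynomial error per user.

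## 1 Introduction

In the local model of DP, each user randomizes their own data before sending it. One-round protocols are especially convenient, because the reports can be stored and analyzed after the users have gone.

For $k$-means, the first local protocols were interactive (Nissim and Stemmer, 2018; Stemmer, 2020). Chang, Ghazi, Kumar and Manurangsi (2021) showed that one round is enough. For $n$ points in the unit ball of $\mathbb R^d$, they nearly match the ratio of any non-private algorithm, with additive error $k^{O(1)}\sqrt{nd}\cdot\mathrm{polylog}(n)/\epsilon$. Chaturvedi et al. (2021) obtained a similar result concurrently, and Dupré la Tour et al. (2024) sharpened the dependence on $k$, $d$ and the failure probability.

All of these protocols fix the distance function before the users speak. An analyst, however, often settles on a distance only after exploring the data. Features get rescaled or dropped, and directions that encode a nuisance or a protected attribute get projected out. Each such decision replaces the points $x_i$ by $Ax_i$ for a linear map $A$. The known guarantees say nothing about $Ax_1,\dots,Ax_n$: they allow an error proportional to the optimal cost of the original points, which can be $\Omega(n)$ when the new optimal cost is zero. So how well can one round of reports be clustered if $A$ is revealed only to the decoder?

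### 1.1 Our Contributions

We answer this question for two families of maps. Let $\mathcal A_{m,\lambda}$ consist of the $d\times d$ matrices of operator norm at most 1 that have at most $m$ singular values below $\lambda$. It contains every orthogonal projection that erases $m$ directions. A $(\gamma,t)$-approximation has ratio $\gamma$ and additive error $t$ (see Section 2). Throughout, $k\ge2$, $0<\epsilon\le1$, $n\epsilon^2\ge1$ and $m^*=\max\{m,4\}$.

**Theorem 1.** *Fix $\alpha,\lambda\in(0,1]$ and a polynomial-time non-private $\kappa$-approximation algorithm for weighted $k$-means. For every $0\le m\le d$ there is a one-round $\epsilon$-DP protocol for $\mathcal A_{m,\lambda}$ that runs in time $\mathrm{poly}(n,d,k)$ and is a $(\kappa(1+\alpha),t)$-approximation with*
$$t=O\Big(n\cdot\Big(\frac{k^{O(1)}d}{n\epsilon^2}\Big)^{2/m^*}\Big).$$
*When $m=4$, the bound is multiplied by $\log^2 n$. The hidden constants depend only on $\alpha,\lambda,\kappa$.*

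For $m\le3$ the error is $k^{O(1)}\sqrt{nd}/\epsilon$. The theorem of Chang et al. therefore holds for a whole family of metrics with a single encoder. For larger $m$ the rate deteriorates, and this is unavoidable.

**Theorem 2.** *Let $k=2$, $d>m$ and $\gamma\ge1$, and let $n$ exceed an absolute constant. Every one-round $\epsilon$-DP $(\gamma,t)$-approximation for the orthogonal projections that erase $m$ directions has*
$$t=\Omega\Big(\frac{n\,(n\epsilon^2)^{-2/m^*}}{\gamma^2(m^*)^4}\Big).$$

For each fixed $m\neq4$, the two theorems match in $n$ and $\epsilon$ up to constant factors. Taking $m=\lceil\log n\rceil$ shows that arbitrary projections force error $\Omega(n/\log^4n)$ at every constant ratio, already in dimension $O(\log n)$.

The second family, $\mathcal D$, consists of the diagonal matrices with entries in $[0,1]$. Any number of coordinates may now be erased, and the price is governed by $\sqrt k$.

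**Theorem 3.** *For $\alpha,\tau\in(0,1)$ there is a one-round $\epsilon$-DP $(1+\alpha,\tau n)$-approximation for $\mathcal D$ whenever*
$$n\ge\epsilon^{-2}\exp\big(\sqrt k\cdot\mathrm{polylog}(kd/\tau)/\alpha^2\big).$$
*With probability $0.9$ it succeeds for all $A\in\mathcal D$ simultaneously.*

**Theorem 4.** *For every $\gamma\in[1,2)$ there is $c>0$ such that the following holds when $k\ge1/c$, $d\ge k^4$ and $n\ge k^2/c$. Every one-round $\epsilon$-DP $(\gamma,t)$-approximation for the coordinate projections has*
$$t\ge c\cdot\min\Big\{\frac n{kd^2},\ \frac{d^{\,c\sqrt k}\sqrt n}{\epsilon}\Big\}.$$
*For every constant $\gamma\ge2$, the same holds with $k^{1/4}$ in place of $\sqrt k$.*

So for $k^4\le d\le\mathrm{poly}(k)$, constant $\epsilon$ and any ratio in $(1,2)$, reaching additive error $n/d^3$ takes $\exp(\tilde\Theta(\sqrt k))$ users. Polynomially many suffice if the features are announced in advance. The decoder in Theorem 3 is not efficient.

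We know of no earlier bounds for these problems. The closest question is that of Cormode et al. (2021), who study non-private frequency estimation on columns chosen after a stream has passed. Dagan and Feldman (2020) and Edmonds et al. (2020) prove one-round lower bounds for learning and for linear queries. We follow them in using moment matching and a second-moment bound on bounded queries.

**Techniques.** The points that land within distance $s$ of a center after $m$ directions are erased lie in a tube. After a random projection, the tube consists of about $s^{-m}$ grid cells. The errors of a frequency oracle are uncorrelated across cells, so the tube can be counted to within $\sqrt n\,s^{-m/2}$. If a miscounted point costs only $s^2$, then scale $s$ contributes $\sqrt n\,s^{2-m/2}$. This explains the threshold $m=4$.

The difficulty is to earn the factor $s^2$, since a miscounted point costs a constant in the analysis of Chang et al. We earn it for counts by making them consistent across scales, as in Hay et al. (2010). We earn it for vector sums by sending random Fourier features (Rahimi and Recht, 2007), from which the decoder recovers residuals relative to points of its own choosing. The decoder refines the grid around its current centers, as Har-Peled and Mazumdar (2004) do, improves the centers, and repeats.

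Theorem 3 approximates the cost by a low-degree function, an approach that Thaler et al. (2012) used for marginals. We obtain this function from a quantum query algorithm for tournaments. The protocol itself is classical.

**Organization.** Section 2 collects definitions and tools. Section 3 proves Theorem 1, Section 4 proves Theorem 3, and Section 5 proves the lower bounds. Section 6 lists open questions. Two standard calculations are in the Appendix.

## 2 Preliminaries

We write $\mathbb B^d$ for the Euclidean unit ball, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Running times count arithmetic operations.

### 2.1 $k$-means and Transport

User $i$ holds $x_i\in\mathbb B^d$. For a set $C$ of at most $k$ centers, let
$$\mathrm{cost}_A(C)=\sum_i\min_{c\in C}\|A(x_i-c)\|^2,\qquad \mathrm{OPT}_A=\min_C\mathrm{cost}_A(C).$$
Given any center in the image space, we may project it onto the convex set $A\mathbb B^d$ and take a preimage in $\mathbb B^d$. This increases no distance to any $Ax_i$.

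For a weighted point set $P$, let $\mathrm{cost}(P,C)$ be its Euclidean $k$-means cost. If $P$ and $P'$ have equal total weight, let $W(P,P')$ be the least cost of moving $P$ onto $P'$, where a unit of mass pays its squared displacement. The triangle inequality and $(a+b)^2\le(1+\xi)a^2+(1+1/\xi)b^2$ give the following.

**Fact 5.** *For $\xi\in(0,1]$, $\ \mathrm{cost}(P,C)\le(1+\xi)\,\mathrm{cost}(P',C)+(2/\xi)\,W(P,P')$.*

### 2.2 Privacy Model

In a one-round $\epsilon$-DP protocol, each user sends one message, computed from their point and from public and private randomness. Changing the point changes the probability of any set of messages by a factor of at most $e^\epsilon$. The decoder receives the messages and $A$. The users do not see $A$.

The protocol is a *$(\gamma,t)$-approximation for a family $\mathcal A$* if, for every input and every $A\in\mathcal A$, its output satisfies $\mathrm{cost}_A(C)\le\gamma\,\mathrm{OPT}_A+t$ with probability at least $0.9$. Thus $A$ may depend on the data, but not on the protocol's coins.

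Randomized response turns a number in $[-1,1]$ into an $\epsilon$-DP unbiased estimate of magnitude $O(1/\epsilon)$. For lower bounds we use the following lemma, which goes back to Duchi et al. (2013).

**Lemma 6.** *Let $(P_\theta^+,P_\theta^-)$ be a pair of distributions indexed by a random $\theta$. Suppose that $\mathbb E_\theta(P^+_\theta f-P^-_\theta f)^2\le\Delta^2$ whenever $|f|\le1$, and that $n\epsilon^2\Delta^2\le1/100$. Draw a uniform sign $\sigma$, and give the users independent samples from $P_\theta^\sigma$. Then no one-round $\epsilon$-DP protocol identifies $\sigma$ with probability $2/3$, even if the decoder knows $\theta$.*

### 2.3 Matching Moments

Both lower bounds use a variant of Špalek's (2008) dual polynomial for OR.

**Lemma 7.** *Let $w\in\{2,3\}$, $q\ge1$, and let $L$ be a sufficiently large integer. There are distributions $\mu^+,\mu^-$ on $\{0,1,\dots,Lq^2\}$ such that:*

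- *Their moments of degree at most $q$ agree.*
- *On $\{0,\dots,w\}$, $\mu^+$ charges only even points and $\mu^-$ only odd points. Such a point $i$ has mass $2^{1-w}\binom wi+O(1/L)$.*
- *Under both, $\mathbb E\big[t^{w-1}\mathbf 1_{t>w}\big]\lesssim1/L$.*

## 3 Erasing Directions

In this section we prove Theorem 1. Set
$$\delta=c\,\alpha^2\lambda^2/\kappa,\qquad D=\lceil C(m+\log(k/\delta))/\delta^2\rceil,$$
where $c$ is a small and $C$ a large absolute constant. The letter $K$ stands for quantities of size $(k\delta^{-D})^{O(1)}=(2^mk)^{O(1)}$. For levels $\ell=0,\dots,T$, let $s_\ell=2^{-\ell}$ and $S_\ell=s_\ell/\delta^2$. The depth $T$ and the budgets $\epsilon_\ell$ are chosen in Section 3.4.

### 3.1 The Encoder

The protocol runs several independent copies of the following encoder in parallel. Let $G\in\mathbb R^{D\times d}$ be public, with independent $N(0,1/D)$ entries. The level-$\ell$ *cells* are the cubes of the grid of side $s_\ell/\sqrt D$ in $\mathbb R^D$. They have diameter $s_\ell$, and we identify each with its midpoint.

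> **Algorithm 1: Encoding $x_i$.** For each level $\ell$:
> 1. Take fresh public randomness: $g\sim N(0,I_d)$, a uniform $\phi\in[0,2\pi)$, and pairwise independent uniform signs $Z(u)$ for the level-$\ell$ cells $u$.
> 2. Let $u$ be the level-$\ell$ cell containing $Gx_i$.
> 3. Send the numbers $Z(u)$ and $Z(u)\cos(\langle g,x_i\rangle/S_\ell+\phi)$, each by randomized response with budget $\epsilon_\ell/2$.

Suppose the decoder attaches a *guess* $\hat x_u\in\mathbb R^d$ to a level-$\ell$ cell $u$. If $Gx_i$ lies in $u$, define the *damped residual*
$$r_i=(x_i-\hat x_u)\exp\big(-\|x_i-\hat x_u\|^2/2S_\ell^2\big).$$
Note that $\|r_i\|\le S_\ell$.

**Lemma 8.** *Fix $G$, a finite set $U$ of level-$\ell$ cells, and guesses for them. Let $n_U$ be the number of points in these cells and $r_U$ the sum of their damped residuals. The decoder can compute estimates with*
$$\mathbb E|\tilde n_U-n_U|\lesssim\sqrt{n|U|}/\epsilon_\ell,\qquad \mathbb E\|\tilde r_U-r_U\|\lesssim S_\ell\sqrt{nd|U|}/\epsilon_\ell.$$

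*Proof.* Let $a_i,b_i$ be the two level-$\ell$ messages of user $i$. Put
$$\tilde n_U=\sum_ia_i\sum_{u\in U}Z_i(u),\qquad \tilde r_U=-2S_\ell\sum_ib_i\,g_i\sum_{u\in U}Z_i(u)\sin\big(\langle g_i,\hat x_u\rangle/S_\ell+\phi_i\big).$$
The first is the frequency oracle of Bassily et al. (2020), summed over $U$.

Averaging over the signs leaves only each user's own cell. Moreover $\mathbb E_\phi[-2\cos(a+\phi)\sin(b+\phi)]=\sin(a-b)$, and Gaussian integration by parts gives $\mathbb E[Sg\sin(\langle g,v\rangle/S)]=ve^{-\|v\|^2/2S^2}$. So both estimates are unbiased.

The users' terms are independent, and $|a_i|,|b_i|\lesssim1/\epsilon_\ell$. Given $g_i$ and $\phi_i$, each inner sum has second moment at most $|U|$. Since $\mathbb E\|g_i\|^2=d$, the bounds follow. ∎

### 3.2 Building the Tree

The decoder knows $A$ and has current centers $C\subseteq\mathbb B^d$, which are independent of this copy of the encoder. Its goal is to improve them.

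**Seminorms.** Let $V$ be the span of the $m$ bottom right singular vectors of $A$. Write $v=v^V+v^\perp$ for the orthogonal decomposition, so that $\|v^\perp\|\le\|Av\|/\lambda$. With probability at least $1-\delta/2$,
$$\|v\|/2\le\|Gv\|\le2\|v\|\quad\text{for all }v\in V.\tag{1}$$
Let $Q$ be the orthogonal projection onto $(GV)^\perp$, and let $R=(G|_V)^{-1}(I-Q)$. Then $QGv=QGv^\perp$ and $RGv=v^V+RGv^\perp$. For $u\in\mathbb R^D$ and $v\in\mathbb R^d$ define
$$|u|=\|Qu\|+\|ARu\|,\qquad|u|_\ell=|u|+s_\ell\|Ru\|,\qquad\rho(v)=\|Av\|+\|v^\perp\|+\|Gv^\perp\|.$$
Under (1) we have $\|R\|\le2$, and hence
$$|u|\le|u|_\ell\le5\|u\|,\qquad|Gv|\le3\rho(v).\tag{2}$$

Call $v$ *faithful* if
$$\big|\,\|QGv^\perp\|^2-\|v^\perp\|^2\big|\le\delta\|v^\perp\|^2\quad\text{and}\quad\|(I-Q)Gv^\perp\|\le\delta\|v^\perp\|.$$
The vector $Gv^\perp$ is a spherical Gaussian independent of $Q$. By chi-square tail bounds, a fixed $v$ is faithful except with probability $\delta^8/(4k^3)$.

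Under (1), a faithful $v$ satisfies $\|v^\perp\|\le2|Gv|$, $\|Gv^\perp\|\le2\|v^\perp\|$ and $\|Av\|\le|Gv|+2\|v^\perp\|$. Therefore
$$\rho(v)\le11|Gv|.\tag{3}$$

The decoder *aborts*, and keeps $C$, unless (1) holds and all differences of centers in $C$ are faithful. It aborts with probability at most $\delta$. Until Section 3.4 we assume that it does not.

**Cells.** A level-$\ell$ cell $u$ is *near* $c\in C$ if $|u-Gc|_\ell\le s_\ell/\delta$. A level-0 cell is *active* if it is near some center. An active cell of level $\ell<T$ is split if it is near some center, and its $2^D$ children then become active. Active cells that are not split are *leaves*. A point $x_i$ belongs to the leaf containing $Gx_i$. If there is none, the point is *lost*.

By (2), every active level-$\ell$ cell $u$ has a center $c(u)$ with
$$|u-Gc(u)|_\ell\le3s_\ell/\delta.\tag{4}$$
Fix one, call it the *anchor* of $u$, and use the guess $\hat x_u=c(u)+R(u-Gc(u))$.

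**Groups.** Partition the leaves with a given level $\ell$ and anchor into *groups* of $|\cdot|$-diameter at most $2s_\ell$. By (4), a greedy net does so with at most $(7/\delta)^D$ groups. For each group $z$, pick one of its cells $u_z$ and put $p_z=A\hat x_{u_z}$.

The *proxy* of a point $x_i$ in group $z$ is $y_i=p_z+Ar_i$. The lost points form one further group, and their proxies are $0$. Let $Y$ be the multiset of proxies. Let $M$ be the set of centroids of the groups' proxies, weighted by the group sizes $n_z$.

**Bundles.** At level $\ell$, join $c,c'\in C$ if $|G(c-c')|\le7s_\ell/\delta$. Each connected component $\Gamma$ defines a level-$\ell$ *bundle*, which consists of all groups of level at least $\ell$ anchored in $\Gamma$.

> **Algorithm 2: Improving $C$.**
> 1. Abort if required. Otherwise build the cells, groups and bundles.
> 2. Use Lemma 8 to estimate the size $n_B$ of every bundle and every non-lost group $B$, and the residual sum $r_z$ of every non-lost group $z$.
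> 3. Put $\tilde\mu_z=p_z+A\,\Pi(\tilde r_z/\tilde n_z)$, where $\Pi$ projects onto the ball of radius $S_{\ell(z)}$. Use $p_z$ if $\tilde n_z\le0$, and use $0$ for the lost group.
> 4. By linear programming, find group weights $w\ge0$ of total $n$ that minimize $\sum_Bs_{\ell(B)}^2|w(B)-\tilde n_B|$.
> 5. Run the non-private algorithm on $\tilde M=\{(\tilde\mu_z,w_z)\}$, and pull its centers back to $\mathbb B^d$ as in Section 2.1.

### 3.3 Properties of the Tree

We first show that the noise at level $\ell$ is paid for at the rate $s_\ell^2$.

**Lemma 9.** *There are at most $Ks_\ell^{-m}$ active cells at level $\ell$. Given $G$,*
$$\mathbb E\,W(M,\tilde M)\le K\sqrt{nd}\sum_{\ell}s_\ell^{2-m/2}/\epsilon_\ell.$$

*Proof.* By (1) and (4), an active level-$\ell$ cell with anchor $c$ lies in the tube
$$\{u:\ \|Q(u-Gc)\|\le7s_\ell/\delta,\ \ \|(I-Q)(u-Gc)\|\le7/\delta\}.$$
Since $\mathbb B^{D-m}\times\mathbb B^m\subseteq\sqrt2\,\mathbb B^D$, the tube has volume at most $(O(1)/(\delta\sqrt D))^Ds_\ell^{D-m}$. Dividing by the volume of a cell proves the first claim.

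If a leaf $u'$ descends from an active level-$\ell$ cell $u$, then $|G(c(u)-c(u'))|\le7s_\ell/\delta$ by (2) and (4). So the points of a level-$\ell$ bundle are exactly the points in the active level-$\ell$ cells anchored in its component. Hence Lemma 8 applies, at level $\ell$ and with $|U|\le Ks_\ell^{-m}$, to each of the at most $K$ groups and bundles of that level.

We move $M$ onto $\tilde M$ in two steps. First we move each centroid $\mu_z=p_z+Ar_z/n_z$ to $\tilde\mu_z$. Let $S=S_{\ell(z)}$ and $E_z=\|\tilde r_z-r_z\|+S|\tilde n_z-n_z|$. The displacement is always at most $2S$. If $\tilde n_z\ge n_z/2$, it is also at most $2E_z/n_z$. Otherwise $n_z\le2E_z/S$. In both cases the move costs at most $8SE_z$.

Next we change the weights from $n_z$ to $w_z$. The groups and bundles form a tree. The children of a level-$\ell$ bundle are its level-$\ell$ groups and its level-$(\ell+1)$ bundles. The children of the root are the level-0 bundles and the lost group. By (3) and (4), the points $\tilde\mu_z$ in a level-$\ell$ bundle have diameter $O(kS_\ell)$, and all of them together have diameter $O(S_0)$.

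Match the two weightings greedily from the bottom up. The mass that is first matched at a node is at most the sum of $|w(B)-n_B|$ over its children $B$. Since the totals agree, the discrepancy of the lost group is at most the sum of those of the level-0 bundles. The cost of this step is therefore
$$\lesssim k^2\delta^{-4}\sum_Bs_{\ell(B)}^2|w(B)-n_B|\ \le\ 2k^2\delta^{-4}\sum_Bs_{\ell(B)}^2|\tilde n_B-n_B|,$$
where we used that the true sizes are feasible for the linear program. Now take expectations using Lemma 8, and combine the two steps by the triangle inequality for $\sqrt W$. ∎

We next show that little is lost by replacing the points with proxies and keeping each group together. Let $C^*$ be optimal centers for $Ax_1,\dots,Ax_n$ in the image space.

**Lemma 10.** *There is a random variable $\Phi\ge0$ with $\mathbb E\,\Phi\lesssim\delta\lambda^{-2}\mathrm{cost}_A(C)+ns_T^2/\delta$ such that, unless the decoder aborts:*

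1. *$\sum_i\|Ax_i-y_i\|^2\lesssim\Phi$.*
2. *Some assignment of whole groups to centers of $C^*$ costs at most $(1+O(\delta))\,\mathrm{cost}(Y,C^*)+O(\Phi)$ on the proxies.*

*Proof.* Let $H=\{(A^\top(o-o'))^\perp:o,o'\in C^*\}$. Call $x_i$ *good* if, for all $c\in C$ and $h\in H$, the vectors
$$x_i-c,\qquad h,\qquad \frac{(x_i-c)^\perp}{\|(x_i-c)^\perp\|}\pm\frac h{\|h\|}$$
are faithful, omitting any that are undefined. A point is bad with probability at most $\delta^8$.

Let $c_i\in C$ minimize $\|A(x_i-c_i)\|$, and put
$$\rho_i=\rho(x_i-c_i)+s_T/\delta,\qquad\Phi=\sum_i\rho_i^2\big(\delta+\delta^{-3}\mathbf 1[x_i\text{ is bad}]\big).$$
Gaussian moments give $(\mathbb E\rho_i^4)^{1/2}\lesssim\|A(x_i-c_i)\|^2/\lambda^2+s_T^2/\delta^2$. The bound on $\mathbb E\,\Phi$ follows by Cauchy–Schwarz.

*The scale of a leaf.* Let $x_i$ belong to a leaf $u$ of level $\ell$ and anchor $c$, and write $s=s_\ell$. We claim that
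$$s\le10\delta\rho_i.\tag{5}$$
This is clear if $\ell=T$. Otherwise $u$ is not near $c_i$. Using (2) and $\|RG(x_i-c_i)\|\le2+2\rho_i$, we get
$$s/\delta<|u-Gc_i|_\ell\le7s+5\rho_i,$$
which gives (5). The same argument gives $1\le10\delta\rho_i$ for a lost point. So lost points satisfy item 1. They cause no loss in item 2, because their proxies coincide.

*Item 1.* With $v=x_i-c$ we have $x_i-\hat x_u=v^\perp-RGv^\perp+R(Gx_i-u)$, so
$$\|x_i-\hat x_u\|\le2\rho(v)+2s.$$
Also $\|A\hat x_u-p_z\|\le|u-u_z|\le2s$, where $z$ is the group of $u$. Thus
$$\|Ax_i-y_i\|\le2s+\|x_i-\hat x_u\|\cdot\min\{1,\ \|x_i-\hat x_u\|^2/S_\ell^2\}.$$
Since $c_i-c$ is faithful, (2)–(5) give $\rho(v)\le\rho_i+11|G(c_i-c)|\lesssim\rho_i$. Hence $\|Ax_i-y_i\|\lesssim\rho_i$ for every point. For a good point, (3) and (4) give $\rho(v)\lesssim s/\delta$, and so $\|Ax_i-y_i\|\lesssim s\lesssim\delta\rho_i$. This proves item 1.

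*Item 2.* Let $a$ be a difference of two centers of $C^*$, and let $h=(A^\top a)^\perp$. Define the linear functional
$$\Lambda(u)=\langle QGh,Qu\rangle+\langle a,ARu\rangle.$$
If $x_i$ is good, then $|\Lambda(u)|\le2\|a\|\,|u|$ for all $u$. Polarization and $\|RGv^\perp\|\le2\delta\|v^\perp\|$ then give
$$\langle a,Av\rangle=\langle h,v^\perp\rangle+\langle a,Av^V\rangle=\Lambda(Gv)+O(\delta\|a\|\|v^\perp\|)=\Lambda(Gv)+O(s\|a\|).$$
Two points $x_i,x_j$ of one group share an anchor and satisfy $|G(x_i-x_j)|\lesssim s$. If both are good, it follows that
$$|\langle a,y_i-y_j\rangle|\lesssim s\|a\|,\qquad\|y_i-y_j\|\lesssim s/\delta.\tag{6}$$

In each nonempty group choose a point $x_j$, good if possible. Assign the group to the center $o'\in C^*$ closest to $y_j$. For another point $x_i$ of the group, let $o\in C^*$ be closest to $y_i$, at distance $e_i$. The loss at $y_i$ is
$$\|y_i-o'\|^2-\|y_i-o\|^2\le2\langle o-o',\,y_i-y_j\rangle,\qquad\text{where }\ \|o-o'\|\le2e_i+2\|y_i-y_j\|.$$
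If $x_i$ is good, then so is $x_j$. By (5) and (6) the loss is $\lesssim s(e_i+s/\delta)\lesssim\delta(e_i^2+\rho_i^2)$. If $x_i$ is bad, then $\|y_i-y_j\|\le2S_\ell\lesssim\rho_i/\delta$, and the loss is $\lesssim\delta e_i^2+\delta^{-3}\rho_i^2$. Summing over $i$ proves item 2. ∎

### 3.4 Putting it Together

**Lemma 11.** *Algorithm 2 returns $C'$ with $\mathrm{cost}_A(C')\le\kappa(1+\alpha/3)\mathrm{OPT}_A+\Xi$, where $\Xi\ge0$ and*
$$\mathbb E\,\Xi\le\frac\alpha{1000}\mathrm{cost}_A(C)+O(ns_T^2)+K\sqrt{nd}\sum_\ell s_\ell^{2-m/2}/\epsilon_\ell.$$

*Proof.* Aborting contributes at most $\delta\,\mathrm{cost}_A(C)$ to $\mathbb E\,\Xi$. Suppose the decoder does not abort.

Let $\mathrm{Var}$ be the total squared distance from the proxies to their group centroids. For any centers $E$, the best assignment of whole groups to $E$ costs exactly $\mathrm{Var}+\mathrm{cost}(M,E)$. Let $E$ be the output of the non-private algorithm, and let $\xi=\alpha/20$. Write $a\preceq b$ for $a\le(1+\xi)b+O(\kappa/\xi)(\Phi+W(M,\tilde M))$. Fact 5 and Lemma 10 give
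$$\begin{aligned}\mathrm{cost}_A(C')&\preceq\mathrm{cost}(Y,E)\le\mathrm{Var}+\mathrm{cost}(M,E)\preceq\mathrm{Var}+\mathrm{cost}(\tilde M,E)\\&\le\kappa\big(\mathrm{Var}+\mathrm{cost}(\tilde M,C^*)\big)\preceq\kappa\big(\mathrm{Var}+\mathrm{cost}(M,C^*)\big)\\&\preceq\kappa\,\mathrm{cost}(Y,C^*)\preceq\kappa\,\mathrm{OPT}_A.\end{aligned}$$
We have $(1+\xi)^5\le1+\alpha/3$. The claim now follows from Lemmas 9 and 10 and the choice of $\delta$. ∎

*Proof of Theorem 1.* Fix $K$ large enough for Lemmas 9 and 11. If $K^2d\ge n\epsilon^2$, the origin is an adequate output. Otherwise let $T$ be the largest integer with $s_T\ge(K^2d/(n\epsilon^2))^{1/m^*}$.

Run $J=\lceil\log_2n\rceil$ independent copies of the encoder. Copy $j$ gets budget $\epsilon2^{j-J-1}$, divided among the levels in proportion to $s_\ell^{1-m/4}$. The protocol has one round, and it is $\epsilon$-DP by composition. The decoder starts from $C_0=\{0\}$ and obtains $C_j$ by applying Algorithm 2 to $C_{j-1}$ and copy $j$.

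For copy $j$, the last two terms in Lemma 11 sum to at most $2^{J-j}t_0$, where
$$t_0=O(ns_T^2)+\frac{2K\sqrt{nd}}\epsilon\Big(\sum_{\ell\le T}s_\ell^{1-m/4}\Big)^2.$$
If $m\ne4$, the sum is geometric and its square is $\lesssim s_T^{2-m^*/2}$, so $t_0=O(ns_T^2)$. If $m=4$, there is an extra factor $(T+1)^2$. Since $K^{1/m^*}=O(k^{O(1)/m^*})$, the quantity $t_0$ has the order stated in the theorem.

Let $\zeta_j=\mathbb E\,\Xi_j$ be the expected excess in step $j$, and let $\zeta_0=n$. Then
$$\zeta_j\le\tfrac\alpha{1000}(2\kappa\,\mathrm{OPT}_A+\zeta_{j-1})+2^{J-j}t_0.$$
Hence $\zeta_J\le\frac\alpha{250}\kappa\,\mathrm{OPT}_A+O(t_0)$, and Markov's inequality gives the guarantee.

Finally, each level has at most $Ks_T^{-m}\le n$ active cells. Those at level 0 lie within distance $O(1/\delta)$ of $GC$ and can be enumerated. So the running time is polynomial. ∎

## 4 From Directions to Features

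When $A$ is diagonal, two centers can be compared by reading a few coordinates of $x$. The comparisons are only approximate, so they form a tournament that need not be transitive. A *king* of a tournament is a vertex that reaches every other vertex by a path of length at most two. Every tournament has one. We use two known results.

**Theorem 12** (Mande et al., 2023). *A quantum algorithm finds a king of any $k$-vertex tournament with probability at least $2/3$ using $\sqrt k\cdot\mathrm{polylog}(k)$ edge queries.*

**Theorem 13** (Beals et al., 2001). *If a quantum algorithm makes $q$ queries to a bit string, then the probability of each output is a polynomial of degree at most $2q$ in the bits.*

Say that a function of $x$ has *degree $q$* if it is a sum of functions that each depend on at most $q$ coordinates.

**Lemma 14.** *For every $A\in\mathcal D$ and $c_1,\dots,c_k\in\mathbb B^d$ there is a function $F$ of degree $q=\sqrt k\cdot\mathrm{polylog}(k/\tau)/\alpha^2$, with values in $[0,4d]$ on $[-1,1]^d$, such that for all $x\in\mathbb B^d$,*
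$$\min_j\|A(x-c_j)\|^2\le F(x)\le(1+\alpha)\min_j\|A(x-c_j)\|^2+\tau/10.$$

*Proof.* Let $e_j=\|A(x-c_j)\|^2$. To compare $i$ and $j$, put $a=A(c_i-c_j)$ and $y=A(x-(c_i+c_j)/2)$. Then $e_j-e_i=2\langle y,a\rangle$. If $a=0$, orient the edge arbitrarily.

Otherwise we use $\ell_2$-sampling, as in Clarkson et al. (2012). Pick a coordinate $l$ with probability $a_l^2/\|a\|^2$, and form $2\|a\|^2y_l/a_l$. Because $A$ is diagonal, this depends only on $x_l$. Its mean is $e_j-e_i$, and its second moment is at most $4\|a\|^2\|y\|^2\le(e_i+e_j)^2$.

Orient the edge by the sign of a median of means of $O(\alpha^{-2}\log(k/\tau))$ such samples. For each $x$, with probability at least $1-\tau/100$, every edge $i\to j$ then satisfies $e_i\le(1+\alpha/40)e_j$.

Run the algorithm of Theorem 12 on this tournament $O(\log(2/\tau))$ times. Query all edges among the outputs, and return a king of that subtournament. With probability at least $1-\tau/100$ some run found a true king, and then the returned vertex reaches every vertex in at most four steps.

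Let $\pi_j(x)$ be the overall probability of returning $j$, and put $F=\sum_j\pi_je_j$. The stated bounds follow, since $F$ is a convex combination of the $e_j$ and $e_j\le4$ on $\mathbb B^d$. Once the sampled coordinates are fixed, Theorem 13 shows that the probability of returning $j$ has degree $\sqrt k\cdot\mathrm{polylog}(k/\tau)/\alpha^2$. Averaging over the samples preserves the degree, and multiplying by $e_j$ raises it by one. ∎

*Proof of Theorem 3.* Each user rounds every coordinate toward zero to a multiple of $1/\lceil100\sqrt d/\tau\rceil$. This changes their cost by at most $\tau/25$. Identify the resulting grid in $[-1,1]^d$ with $\mathbb Z_p^d$, where $p=O(\sqrt d/\tau)$.

At most $N=(dp)^q$ characters of this group involve at most $q$ coordinates. Each user picks one at random and reports its real or imaginary part by randomized response. If $n\ge(Nd/\tau)^{C}/\epsilon^2$ for a large constant $C$, then by Hoeffding's inequality, with probability $0.9$, all these character sums are estimated to within $\tau n/(40dN)$.

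Every $F$ from Lemma 14 is a combination of these characters, with coefficients of modulus at most $4d$. So the decoder knows the sum of $F$ over the rounded points to within $\tau n/10$, for all $A$ and all centers at once. It outputs centers that minimize this estimate to within $\tau n/10$. The errors add up to less than $\tau n$. ∎

## 5 Lower Bounds

In both proofs, the two hypotheses are easy to tell apart once $A$ is applied. The erased directions hide where to look.

### 5.1 Hidden Directions

*Proof of Theorem 2.* For $m\le3$, fix $A$ and a unit vector $e$ that it preserves. Let $P^\pm$ put mass $\eta=1/(20\epsilon\sqrt n)$ on $\pm e$ and the rest on $0$. Then $\mathrm{OPT}_A=0$, and Lemma 6 applies with $\Delta=2\eta$. Two centers cannot be within distance less than $1/2$ of all of $0,e,-e$. So a cost below a small constant times $\eta n$ reveals the sign, and $t=\Omega(\sqrt n/\epsilon)$. This case is essentially due to Stemmer (2020).

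Now let $m\ge4$. We use only the first $m+1$ coordinates. Take $\mu^\pm$ from Lemma 7 with $w=3$, $q=m$ and $L=\lceil C\gamma\rceil$ for a large constant $C$. Set
$$s=\frac{(n\epsilon^2)^{-1/m}}{1000Lm^2},\qquad a=\frac1{8\sqrt m},\qquad B=[-a,a]^m\times[-\tfrac14,\tfrac14].$$
The hidden parameter $\theta=(v,b)$ consists of a uniform slope $v\in[-m^{-1/2},m^{-1/2}]^m$ and a uniform shift $b\in B$. A sample from $P_\theta^\pm$ is
$$x=b+\big(z,\ \langle v,z\rangle+sh\big),\qquad z\text{ uniform in }[-a,a]^m,\quad h\sim\mu^\pm.$$
It lies in $2B\subseteq\mathbb B^{m+1}$. The projection $A$ erases the subspace $\{(z,\langle v,z\rangle):z\in\mathbb R^m\}$.

*The hypotheses are indistinguishable.* Let $|f|\le1$. We may assume that $f$ vanishes outside $2B$, so $\|f\|_2^2\le2^{m+1}\mathrm{vol}(B)$. Let $\nu_v=P^+_{(v,0)}-P^-_{(v,0)}$. As a function of $b$, the difference $P_\theta^+f-P_\theta^-f$ is a convolution. Plancherel's theorem gives
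$$\mathbb E_\theta(P_\theta^+f-P_\theta^-f)^2\le2^{m+1}\sup_{\xi\in\mathbb R^m,\ \omega\in\mathbb R}\mathbb E_v|\hat\nu_v(\xi,\omega)|^2,$$
where
$$\hat\nu_v(\xi,\omega)=(\hat\mu^+-\hat\mu^-)(s\omega)\prod_{l=1}^m\mathrm{sinc}\big(a(\xi_l+\omega v_l)\big).$$
By moment matching and Taylor's theorem, the first factor has modulus at most $2\min\{1,(Lm^2s|\omega|)^m/m!\}$. Its squared modulus is therefore at most $4(eLms|\omega|)^m$. Since $\int\mathrm{sinc}^2=\pi$, each of the other factors has mean square at most $4\pi m/|\omega|$, and these factors are independent.

The powers of $|\omega|$ cancel. So we may take $\Delta^2=8(70Lm^2s)^m\le1/(100n\epsilon^2)$ in Lemma 6.

*A good clustering distinguishes them.* The points $Ax_i$ lie on a line, at positions $s'h_i$ relative to $Ab$, where $s'=s/\sqrt{1+\|v\|^2}\ge s/\sqrt2$. Call $0,2$ the main values under $+$, and $1,3$ the main values under $-$.

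With probability at least $0.95$, each main value occurs at least $n/5$ times and, by Markov's inequality, $\mathrm{OPT}_A\lesssim ns'^2/L$. Our choice of $L$ then gives $\gamma\,\mathrm{OPT}_A\le ns'^2/50$.

Suppose $t\le ns^2/100$. Then with probability at least $0.85$ the output costs less than $ns'^2/20$, so it has a center within distance less than $s'/2$ of each main position. Two centers cannot achieve this for both hypotheses. The decoder thus learns the sign, contradicting Lemma 6. Hence $t>ns^2/100$. ∎

### 5.2 Hidden Features

We pin down $k-1$ centers with heavy points, so that the last center must choose between two clouds. The features are hidden as in Sherstov's (2011) pattern matrices.

*Proof of Theorem 4.* Let $h=1$ if $\gamma<2$, and $h=2$ otherwise. Let $\xi>0$ be small in terms of $\gamma$, and let $L$ be large in terms of $\xi$. Let $b$ be the largest integer such that $\{0,1\}^b$ has at most $(k-1)/2$ strings of weight between $1$ and $h$. Thus $b=\Theta(k^{1/h})$.

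Take $\mu^\pm$ from Lemma 7 with $w=2$ and $q=\lfloor\sqrt{b/L}\rfloor$. Up to $O(1/L)$, the distribution $\mu^+$ is uniform on $\{0,2\}$, and $\mu^-$ is concentrated on $1$.

*The instance.* We describe integer points, which are scaled by $1/d$ to fit in $\mathbb B^d$. A point has a *flag* coordinate and $b$ blocks of $N=\lfloor(d-1)/b\rfloor$ bits. The parameter $\theta$ selects one uniformly random position in each block. The projection $A$ keeps the flag and the selected positions.

There are $k-1$ *pins*, all zero on the unselected positions. They are the points $(\pm2,y)$ for every string $y$ of weight between $1$ and $h$, padded as needed with $(4,0),(5,0),\dots$

Let $\nu_\theta^\pm$ draw a weight from $\mu^\pm$, put a uniform string of that weight in the selected positions, and put uniform bits elsewhere. Under hypothesis $\sigma$, a *probe* is equally likely to have flag $2\sigma$ and bits from $\nu^+_\theta$, or flag $-2\sigma$ and bits from $\nu_\theta^-$. A sample from $P_\theta^\sigma$ is a probe with probability
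$$\eta=\min\Big\{\frac{\xi^2}{2k},\ \frac{d^{q/4}}{20\epsilon\sqrt n}\Big\},$$
and a uniformly random pin otherwise.

*The hypotheses are indistinguishable.* For $|f|\le1$, put $g=(f(2,\cdot)-f(-2,\cdot))/2$. Then $P^+_\theta f-P^-_\theta f=\eta(\nu^+_\theta g-\nu^-_\theta g)$.

Expand $g$ in parities. A parity that involves an unselected position has mean zero under both distributions. A parity of at most $q$ selected positions has equal means under the two, because its average over strings of a given weight is a polynomial of degree at most $q$ in that weight.

For $I\subseteq[b]$, let $\theta_I$ be the set of selected positions in the blocks of $I$. Let $E_I$ be the sum of $\hat g(\theta_I)^2$ over the $N^{|I|}$ possible values of $\theta_I$. By Parseval's identity, $\sum_IE_I\le1$. Minkowski's inequality and Cauchy–Schwarz give
$$\big(\mathbb E_\theta(\nu^+_\theta g-\nu^-_\theta g)^2\big)^{1/2}\le2\sum_{|I|>q}\sqrt{E_I/N^{|I|}}\le2\Big(\sum_{j>q}(b/N)^j\Big)^{1/2}\le2d^{-q/4},$$
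since $b/N\le k^2/(2d)\le d^{-1/2}/2$. So Lemma 6 applies with $\Delta=2\eta d^{-q/4}$.

*A good clustering distinguishes them.* With probability at least $0.95$, all of the following hold.

- Each pin occurs at least $n/(2k)$ times.
- The probes with flag $2\sigma$ and weight $0$ number $(1\pm\xi)\eta n/4$, and so do those with flag $2\sigma$ and weight $2$.
- The weights that exceed $2$ sum to at most $\xi\eta n$.

Use the pins and $(2\sigma,0)$ as centers. This shows that $\mathrm{OPT}_A\le(1+5\xi)\eta n/4$ if $h=1$, and $\mathrm{OPT}_A\le\xi\eta n$ if $h=2$.

Say that an output *votes for* $\sigma$ if, after applying $A$, every pin has a center within distance $\xi$, and some center farther than $\xi$ from all pins has a flag of sign $\sigma$. The pins use up $k-1$ centers, so no output votes for both signs.

Suppose the output does not vote for the true sign. If some pin has no center within $\xi$, the cost is at least $\xi^2n/(2k)\ge\eta n$. Otherwise, every probe with flag $2\sigma$ whose image is not a pin pays at least $(1-\xi)^2$. In either case the cost is at least $(1-\xi)^3\eta n/2$ if $h=1$, and at least $(1-\xi)^3\eta n/4$ if $h=2$.

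For small $\xi$, this exceeds $\gamma\,\mathrm{OPT}_A$ by $\Omega_\gamma(\eta n)$. After scaling, Lemma 6 forces $t=\Omega_\gamma(\eta n/d^2)$. Since $q=\Omega_\gamma(k^{1/(2h)})$, the theorem follows. ∎

## 6 Conclusions and Open Questions

One round of locally private reports supports $k$-means in many metrics besides the one they were collected for. Bounded reweighting and the erasure of four directions keep the error near $\sqrt n$. Each further direction worsens the rate, and unrestricted feature selection requires a number of users exponential in $\sqrt k$.

Several gaps remain. We do not know whether a logarithmic factor is necessary at $m=4$, or what the best dependence on $k$ and $d$ is in Theorem 1. For feature selection at ratios of at least 2, our bounds place the exponent between $k^{1/4}$ and $\tilde O(\sqrt k)$, and it would be interesting to know whether it drops at some constant ratio. Finally, can the decoder of Theorem 3 run in time polynomial in the number of users, with nearly the non-private ratio?

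## A Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Fix the public randomness and a user. Let $\pi$ be the law of this user's message on input $0$. Let $f_z(x)$ be the density of message $z$ on input $x$ with respect to $\pi$. Privacy gives $f_z\ge1/e$ and $|f_z-1|\le2\epsilon$.

The KL divergence between the user's two message laws is at most their $\chi^2$ divergence, which is at most $e\int(P_\theta^+f_z-P_\theta^-f_z)^2\,d\pi(z)$. Its mean over $\theta$ is at most $4e\epsilon^2\Delta^2$.

Given $\theta$, the divergences of the users add. By Pinsker's and Jensen's inequalities, the two joint laws of $\theta$ and the messages are within total variation distance $\sqrt{2en\epsilon^2\Delta^2}<1/4$. The success probability is therefore below $5/8$. ∎

*Proof of Lemma 7.* On the nodes $\mathcal N=\{0,\dots,w\}\cup\{Lj^2:1\le j\le q\}$, define
$$\psi(a)=\frac{w!\prod_{j=1}^qLj^2}{\prod_{a'\in\mathcal N\setminus\{a\}}(a'-a)}.$$
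This is a multiple of the divided difference on $w+q+1$ nodes, so it annihilates all polynomials of degree at most $q$. For $i\le w$,
$$\psi(i)=(-1)^i\binom wi\prod_{j}\Big(1-\frac i{Lj^2}\Big)^{-1}=(-1)^i\binom wi\big(1+O(1/L)\big).$$
For the other nodes, we use
$$\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2\,(q!)^2}{(q-j)!\,(q+j)!}\le2.$$
This gives $|\psi(Lj^2)|\le2\,w!/\prod_{i=1}^w(Lj^2-i)\lesssim(Lj^2)^{-w}$. Hence $\sum_{a>w}a^{w-1}|\psi(a)|\lesssim1/L$.

The positive and negative parts of $\psi$ have the same mass, namely $2^{w-1}+O(1/L)$. Normalizing them gives $\mu^+$ and $\mu^-$. ∎
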